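\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eb}{\bar\epsilon}

\title{Privacy from One Moment: A Short Proof for\\ Stochastic Gradient Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Fienberg and Smola showed that stochastic gradient Langevin dynamics, run with a prescribed amount of noise, is $(\epsilon,\delta)$-differentially private. We give a short, self-contained proof with the same noise level, constants included. The proof follows one moment inequality for the centered likelihood ratio through the algorithm. Gaussian noise satisfies the inequality by an integration by parts, subsampling improves it by H\"older's inequality, and iteration preserves it by the triangle inequality. No tail bounds, bad events or martingale concentration are needed. We also show that the published statement needs an upper bound on $\epsilon$. The original proof uses such a bound implicitly, and ours covers a strictly larger range.
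\end{abstract}

\tableofcontents

\section{Introduction}

Bayesian learning is usually carried out by sampling, so its output is random. Differential privacy \citep{dmns06} asks that the law of a random output depend only weakly on any one record. \citet{wfs15}, henceforth WFS, proved two theorems showing that the randomness of a sampler can meet this requirement. Their Theorem~4 concerns one exact draw from a posterior. Their Theorem~16 concerns the whole trajectory of stochastic gradient Langevin dynamics (SGLD) \citep{wt11}.

The first theorem follows in one line from Bayes' rule, as we recall in Section~\ref{sec:ops}. The second is the one with a substantial proof, and it is our subject. WFS derive it from three cited results: the Gaussian mechanism, amplification by subsampling, and advanced composition. On that route, the privacy loss of each iteration is cut off by a tail bound, the exceptional events are removed, and what remains is shown to concentrate around its mean.

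We instead measure how far the likelihood ratio is from $1$ in a single $L^\alpha$ norm, and mention $\epsilon$ and $\delta$ only at the end. This gives the following.
\begin{itemize}
\item A divergence that obeys rules like those of $\chi^2$ under composition, subsampling and Gaussian noise, but also controls rare events. Each rule is proved in a few lines.
\item A proof of the SGLD theorem from these rules alone, with the original constants and for every minibatch size (Theorem~\ref{thm:sgld}).
\item A correction for very large $\epsilon$. The printed statement is false there (Proposition~\ref{prop:counter}), and Theorem~\ref{thm:sgld} supplies a replacement of the right order.
\end{itemize}

The ingredients have precedents, chiefly in \citet{wbk19} and in the theory of hypercontractivity. They are easier to identify once the proof has been seen, so we discuss them in Section~\ref{sec:related}.

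\section{Notation and Preliminaries}

A data set is $X=(x_1,\dots,x_N)\in\cX^N$. The model has likelihood $p(x|\theta)$, prior $\pi(\theta)$ and posterior $\pi(\theta|X)$. We write $\ell(x;\theta)=-\log p(x|\theta)$ and $r(\theta)=-\log\pi(\theta)$. The Euclidean norm is $|\cdot|$, and $\|U\|_\alpha=(\E|U|^\alpha)^{1/\alpha}$ for a random variable $U$.

\subsection{Differential privacy}

Two data sets, or two minibatches, are \emph{neighbors} if one is obtained from the other by replacing at most one record.

\begin{definition}[Differential privacy]
An algorithm is $(\epsilon,\delta)$-differentially private if its output laws $P,Q$ on any two neighboring data sets satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$. When $\delta=0$ it is $\epsilon$-differentially private.
\end{definition}

\subsection{A moment inequality}

Fix a real number $\alpha\ge2$. In this subsection and in Section~\ref{sec:sgld}, all laws have positive densities, and we use the same letter for a law and its density.

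\begin{definition}\label{def:chi}
Let $M=P/Q$. We write $\chi_\alpha(P\|Q)\le\gamma$ if, with norms taken under $Q$,
\begin{equation}\label{eq:def}
\|u+v(M-1)\|_\alpha^2\le u^2+\gamma v^2\qquad\text{for all }u,v\in\R.
\end{equation}
\end{definition}

For $\alpha=2$ the least such $\gamma$ is the $\chi^2$ divergence. For every $\alpha$, the choices $(u,v)=(0,1)$ and $(1,1)$ give
\begin{equation}\label{eq:two}
\|M-1\|_\alpha^2\le\gamma,\qquad \|M\|_\alpha^2\le1+\gamma.
\end{equation}

\begin{lemma}[From moments to privacy]\label{lem:convert}
If $\chi_\alpha(P\|Q)\le\gamma$, then for every $b>0$ and every event $E$,
\[
P(E)-(1+b)Q(E)\le\frac{\gamma^{\alpha/2}}{4b^{\alpha-1}}.
\]
\end{lemma}
\begin{proof}
The left side is at most $\E_Q(M-1-b)_+$. For $z\ge b$ we have $z-b\le z^2/(4b)\le z^\alpha/(4b^{\alpha-1})$. Take $z=M-1$ and use \eqref{eq:two}.
\end{proof}

\section{One posterior sample and differential privacy}\label{sec:ops}

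For completeness we begin with the first theorem of WFS. The proof is the standard argument for the exponential mechanism \citep{mt07}, and we claim no novelty for it.

\begin{theorem}[WFS, Theorem 4]\label{thm:ops}
For any prior, one draw from the posterior is $4B$-differentially private if $|\log p(x|\theta)|\le B$ for all $x,\theta$. It is $4LR$-differentially private if, in some norm, $\cX$ lies in a ball of radius $R$ and every $\log p(\cdot|\theta)$ is $L$-Lipschitz.
\end{theorem}
\begin{proof}
Let $X'$ be $X$ with $x$ replaced by $x'$, and put $w(\theta)=p(x'|\theta)/p(x|\theta)$. Then $|\log w|\le c$, where $c=2B$ or $c=2LR$. By Bayes' rule, $\pi(\cdot|X')$ has density $w/\E_{\pi(\cdot|X)}w\le e^{2c}$ with respect to $\pi(\cdot|X)$.
\end{proof}

\section{Stochastic gradient samplers and $(\epsilon,\delta)$-differential privacy}\label{sec:sgld}

A stochastic gradient sampler repeats a step in which it draws a minibatch and adds Gaussian noise. We prove one lemma for the repetition, one for the minibatch and one for the noise.

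\begin{lemma}[Adaptive composition]\label{lem:comp}
Let $P(y,y')=P_1(y)P_2(y'|y)$ and $Q(y,y')=Q_1(y)Q_2(y'|y)$. Suppose that $\chi_\alpha(P_1\|Q_1)\le\gamma_1$ and that $\chi_\alpha(P_2(\cdot|y)\|Q_2(\cdot|y))\le\gamma_2$ for every $y$. Then
\[
\chi_\alpha(P\|Q)\le(1+\gamma_1)(1+\gamma_2)-1.
\]
\end{lemma}
\begin{proof}
Put $M_j=P_j/Q_j$ and $U=u+v(M_1-1)$, so that $u+v(M_1M_2-1)=U+vM_1(M_2-1)$. Apply \eqref{eq:def} conditionally on $y$, and then the triangle inequality in $L^{\alpha/2}$:
\begin{align*}
\|U+vM_1(M_2-1)\|_\alpha^2
&\le\|U^2+\gamma_2v^2M_1^2\|_{\alpha/2}
\le\|U\|_\alpha^2+\gamma_2v^2\|M_1\|_\alpha^2\\
&\le u^2+\gamma_1v^2+\gamma_2(1+\gamma_1)v^2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Subsampling]\label{lem:sub}
Suppose that a mechanism acts on unordered minibatches of size $\tau$, and that its output laws on any two neighboring minibatches have $\chi_\alpha\le\gamma$. Run it on a uniformly random minibatch of a data set of size $N$, and let $q=\tau/N$. Then its output laws $P,Q$ on neighboring data sets satisfy $\chi_\alpha(P\|Q)\le4q^2\gamma$.
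\end{lemma}
\begin{proof}
Let the data sets differ at index $i$, and let $P_S,Q_S$ be the output laws given the index set $S$. Draw $S$ uniformly. Let $S^*=S$ if $i\in S$, and otherwise form $S^*$ by replacing a uniformly random element of $S$ with $i$. By symmetry, $S^*$ is uniform among the index sets containing $i$. Draw an independent fair sign $s$, and let $H=P_{S^*}$ if $s=1$ and $H=Q_{S^*}$ if $s=-1$. Since $P_S=Q_S$ when $i\notin S$,
\[
Q=\E\,Q_S,\qquad P-Q=q\,\E[P_{S^*}-Q_{S^*}]=\E[2qs(H-Q_S)].
\]
The laws $H$ and $Q_S$ always come from neighboring minibatches. H\"older's inequality, in the form $|\E f|^\alpha/(\E g)^{\alpha-1}\le\E[|f|^\alpha/g^{\alpha-1}]$ for $g>0$, followed by \eqref{eq:def}, therefore gives
\[
\int\frac{|uQ+v(P-Q)|^\alpha}{Q^{\alpha-1}}
\le\E\int\frac{|uQ_S+2qsv(H-Q_S)|^\alpha}{Q_S^{\alpha-1}}
\le(u^2+4q^2\gamma v^2)^{\alpha/2}.\qedhere
\]
\end{proof}

\begin{lemma}[Gaussian noise]\label{lem:gauss}
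If $|m-m'|\le\mu\sigma$, then
\[
\chi_\alpha\big(\cN(m,\sigma^2I)\,\big\|\,\cN(m',\sigma^2I)\big)\le e^{(\alpha-1)\mu^2}-1.
\]
\end{lemma}
\begin{proof}
Let $Z\sim\cN(0,1)$ and $\Lambda_t=e^{\sqrt tZ-t/2}$, so that $\|\Lambda_t\|_\alpha^2=e^{(\alpha-1)t}$. The likelihood ratio is distributed as $\Lambda_t$ with $t=|m-m'|^2/\sigma^2\le\mu^2$. Fix $u$ and $v\ne0$, and put $F(z)=|u+v(z-1)|^\alpha$ and $h(t)=\E F(\Lambda_t)$. The function $F$ is $C^2$ with derivatives of polynomial growth. So for $t>0$ we may differentiate under the expectation and use $\E[Zg(Z)]=\E g'(Z)$:
\[
h'(t)=\tfrac12\E\big[F'(\Lambda_t)\Lambda_t(Z/\sqrt t-1)\big]
=\tfrac12\E\big[F''(\Lambda_t)\Lambda_t^2\big]
\le\tfrac12\alpha(\alpha-1)v^2\,h(t)^{1-2/\alpha}\,\|\Lambda_t\|_\alpha^2,
\]
where the last step is H\"older's inequality. Thus $(h^{2/\alpha})'\le(\alpha-1)v^2e^{(\alpha-1)t}$. Integrating from $0$ gives $h(t)^{2/\alpha}\le u^2+v^2(e^{(\alpha-1)t}-1)$.
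\end{proof}

\subsection{Langevin dynamics}

Algorithm~\ref{alg:sgld} is the private SGLD of WFS. It has minibatch size $\tau$, makes $T$ data passes, and takes parameters $\epsilon>0$ and $0<\delta<1$. We abbreviate
\[
q=\frac\tau N,\qquad K=\Big\lfloor\frac{NT}\tau\Big\rfloor,\qquad
A=\log\frac{2.5NT}{\tau\delta},\qquad D=\log\frac2\delta .
\]
We assume that there is at least one iteration. Then $A>D$ and $A>\log2.5>0.9$.

\begin{algorithm}[ht]
\caption{Private SGLD \citep[Algorithm 2]{wfs15}}\label{alg:sgld}
\begin{algorithmic}
\REQUIRE Data $X$, parameters $\tau,T,\epsilon,\delta,L$, stepsizes $\eta_t>0$, starting point $\theta_1\in\R^d$.
\FOR{$t=1,\dots,K$}
\STATE 1. Draw $S\subset\{1,\dots,N\}$ uniformly among the sets of size $\tau$.
\STATE 2. Draw $z_t\sim\cN(0,\sigma_t^2I)$, where $\sigma_t^2=\max\Big\{\dfrac{128NTL^2AD}{\tau\epsilon^2}\,\eta_t^2,\ \eta_t\Big\}$.
\STATE 3. Release $\theta_{t+1}=\theta_t-\eta_t\big(\nabla r(\theta_t)+\frac N\tau\sum_{i\in S}\nabla\ell(x_i;\theta_t)\big)+z_t$.
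\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy of minibatch SGLD]\label{thm:sgld}
Let $\theta_1$ be independent of the data, let $|\nabla\ell(x;\theta)|\le L$ for all $x,\theta$,\footnote{The statement in WFS says ``$L$-smooth''. Their algorithm and their proof both use $L$ as a Lipschitz constant of $\ell$, as we do.} and let $T\ge\frac{\epsilon^2N}{32\tau\log(2/\delta)}$. Then Algorithm~\ref{alg:sgld} is $(\eb,\delta)$-differentially private, where
\[
\eb=\max\Big\{\epsilon,\ \frac{\epsilon^2}{3AD}\Big\}.
\]
In particular, it is $(\epsilon,\delta)$-differentially private whenever $\epsilon\le3AD$.
\end{theorem}

\begin{proof}
Condition on $\theta_1$, and let $P,Q$ be the laws of the trajectory on two neighboring data sets. Put $\lambda=1+\eb/8$ and $\alpha=\max\{2,D/\lambda\}$.

Given the past, replacing one record of the minibatch moves the mean of $\theta_{t+1}$ by at most $2L\eta_t/q\le\mu\sigma_t$, where $\mu^2=\epsilon^2/(32qTAD)$. Lemmas~\ref{lem:gauss}, \ref{lem:sub} and~\ref{lem:comp} give
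\begin{equation}\label{eq:master}
\chi_\alpha(P\|Q)\le\Big(1+4q^2\big(e^{(\alpha-1)\mu^2}-1\big)\Big)^K-1.
\end{equation}
The assumption on $T$ says that $\mu^2\le1/A$, so $(\alpha-1)\mu^2\le\max\{1,D\}/A\le5/4$. Since $e^z-1\le2z$ on $[0,5/4]$ and $Kq\le T$, the right side of \eqref{eq:master} is at most
\[
\gamma:=e^\kappa-1,\qquad\text{where }\kappa=\frac{(\alpha-1)\epsilon^2}{4AD}.
\]

It remains to substitute into Lemma~\ref{lem:convert} with $b=e^{\eb}-1$. If $\alpha=2$, then $\kappa\le3\eb/4$ by the definition of $\eb$. If $\alpha>2$, then $A>D=\alpha\lambda$, so $\kappa\le\eb^2/(16\lambda^2)\le\eb/8$. Using $\gamma\le\kappa e^\kappa$ and $b\ge\eb e^{\eb/2}$ for the second bound, we get
\[
\frac\gamma b\le e^{\kappa-\eb}\le e^{-\eb/4}=e^{2-2\lambda},
\qquad\text{and, if }\alpha>2,\qquad
\frac\gamma{b^2}\le\frac{e^{\kappa-\eb}}{16}\le e^{-2\lambda}.
\]
Hence every event $E$ satisfies
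\[
P(E)-e^{\eb}Q(E)\le\frac14\cdot\frac\gamma b\cdot\Big(\frac\gamma{b^2}\Big)^{\alpha/2-1}
\le\frac{e^2}4\,e^{-\alpha\lambda}\le2e^{-D}=\delta.\qedhere
\]
\end{proof}

\paragraph{Momentum and thermostats.}
WFS also discuss stochastic gradient Hamiltonian Monte Carlo and the Nos\'e--Hoover thermostat. In their momentum form, the minibatch gradient and the noise enter a velocity update exactly as they enter Step~3, and all other variables are functions of the velocities and the initial state. The proof applies unchanged to the sequence of velocities, provided that the noise variance is at least the first term in Step~2.

\paragraph{One logarithm is enough.}
In WFS the factor $A$ in the variance pays for a union bound over the iterations, which \eqref{eq:master} does not need. Suppose that $\epsilon\le1$, $\delta\le1/4$, and that the noise is only large enough to give $\mu^2\le\min\{1/D,\ \epsilon^2/(64Kq^2D)\}$. With $\alpha=D$, the bound \eqref{eq:master} is at most $\gamma=e^{\epsilon^2/8}-1$. For $b=e^\epsilon-1$ we have $\gamma/b\le1$ and $\gamma/b^2\le1/8<e^{-2}$, so Lemma~\ref{lem:convert} again gives $(\epsilon,\delta)$-differential privacy. In this regime the same proof thus recovers the improved noise scaling of \citet{abadi16}.

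\subsection{Discussion and a caveat}

Theorem~16 of WFS is printed with no upper bound on $\epsilon$. Its proof, however, invokes their Remark~12 with $c=\epsilon/2$ and $\delta'=\delta/2$, and this requires $\epsilon<2\sqrt D$. Since $A\sqrt D>0.9\sqrt{\log2}>2/3$, we always have $2\sqrt D<3AD$. So Theorem~\ref{thm:sgld} gives the conclusion of WFS in every case covered by their proof. At $\delta=10^{-6}$, for example, their range is $\epsilon<7.7$ and ours includes all $\epsilon\le600$.

Some upper bound is necessary, and the second term of $\eb$ cannot in general be improved by more than a constant factor.

\begin{proposition}\label{prop:counter}
Fix $0<\delta\le1/4$. For all sufficiently large $\epsilon$ there is an instance satisfying the hypotheses of Theorem~\ref{thm:sgld} in which $\epsilon':=\epsilon^2/(512AD)$ exceeds $\epsilon$ and Algorithm~\ref{alg:sgld} is not $(\epsilon',\delta)$-differentially private.
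\end{proposition}
\begin{proof}
Take $N=\tau=d=L=1$, a standard normal prior, and the logistic loss $\ell(x;\theta)=\log(1+e^{-x\theta})$ with $x\in\{-1,1\}$. Let $T=\lceil\epsilon^2/(32D)\rceil$. Then $A=O(\log\epsilon)$, so $\epsilon'>\epsilon>1$ for large $\epsilon$. Choose a constant stepsize $\eta$ so large that $\sigma^2=128TAD\eta^2/\epsilon^2$.

We have $\nabla\ell(-1;\theta)-\nabla\ell(1;\theta)=1$ for all $\theta$. Hence the statistic
\[
W=\frac1{\sigma\sqrt T}\sum_{t=1}^T\big(\theta_{t+1}-\theta_t+\eta\nabla r(\theta_t)+\eta\nabla\ell(-1;\theta_t)\big)
\]
has law $\cN(0,1)$ when $x=-1$ and law $\cN(m,1)$ when $x=1$, where $m=\eta\sqrt T/\sigma=2\sqrt{\epsilon'}$. The event $\{W>m\}$ has probability at most $\frac12e^{-2\epsilon'}$ in the first case and exactly $\frac12$ in the second. Finally, $\frac12-\frac12e^{-\epsilon'}>\frac14\ge\delta$.
\end{proof}

\section{Related work}\label{sec:related}

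Theorem~\ref{thm:ops} is an instance of the exponential mechanism of \citet{mt07}, as WFS point out. They credit related observations to \citet{mir13} and \citet{dnmr14}. For a recent treatment of posterior sampling under weaker assumptions, see \citet{zl26}.

For SGLD, the proof of WFS follows \citet{bst14}. It is brief because it cites its three tools. Written out in full, it needs a tail bound for the Gaussian privacy loss, an amplification lemma for $(\epsilon,\delta)$-privacy, and advanced composition \citep{drv10,dr14}. The last of these in turn needs a decomposition lemma that removes $\delta$ from each step, a bound on the expected privacy loss, and Azuma's inequality. The simplest version we know replaces the final two by a R\'enyi divergence calculation \citep{bs16,mironov17,steinke22}, but it still truncates each step and accounts for the removed mass. Here nothing is truncated, and Lemmas~\ref{lem:convert} and \ref{lem:comp}--\ref{lem:gauss} replace the entire chain.

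A second route uses R\'enyi divergence throughout \citep{abadi16,bdrs18,wbk19,mtz19}. It tracks $\|M\|_\alpha$, the second quantity in \eqref{eq:two}. Composition is then immediate, and the work moves to subsampling, which is handled by expansions or by splitting integrals. The resulting simple bounds carry side conditions. For fixed-size minibatches, that of \citet{bdrs18} needs, among other things, $q\le1/10$ and $\alpha\le\frac12\mu^{-2}\log(1/q)$; see \citet[Table~1]{mtz19}. The standard conversion to $(\epsilon,\delta)$-privacy needs $\alpha>\log(1/\delta)/\epsilon$. These requirements conflict in cases that Theorem~\ref{thm:sgld} allows, such as $T=1$ and $\epsilon^2=32qD$ with $q\to0$. Centering the likelihood ratio lets us take $\alpha\le\max\{2,D\}$, however small $\epsilon$ is.

The closest earlier idea is the ternary $|\chi|^\alpha$ divergence of \citet{wbk19}. They observed that centered moments behave well under subsampling, and Lemma~\ref{lem:sub} adapts their coupling and convexity argument. To compose, they return to R\'enyi divergence through a binomial expansion. The free parameter $u$ in \eqref{eq:def} makes that return unnecessary. At $\alpha=2$ our rules are familiar facts about $\chi^2$. \citet{evd26} use such facts to obtain a formula resembling \eqref{eq:master}, which bounds total variation under random allocation. Bounding a positive part by a power, as in Lemma~\ref{lem:convert}, appears for uncentered moments in \citet{cks20}.

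The form of \eqref{eq:def} is borrowed from hypercontractive random variables; see \citet{ks91}. Lemma~\ref{lem:comp} is the tensorization argument of \citet{bonami70}, applied to likelihood ratios. Lemma~\ref{lem:gauss} is a special case of the theorem of \citet{nelson73}, and its direct proof uses the computation behind martingale moment inequalities such as that of \citet{zakai67}. Our contribution is to use \eqref{eq:def} as the one quantity tracked through a privacy proof. We know of no earlier proof that does so.

\section{Conclusion and future work}

The privacy of SGLD follows from one inequality for the centered likelihood ratio, which holds for Gaussian noise and passes through subsampling and composition. We have not tried to optimize constants beyond matching those of WFS, and we have not located the exact value of $\epsilon$ at which their printed statement begins to fail. Only Lemma~\ref{lem:gauss} depends on the noise being Gaussian, so an analogue of it for other noise laws would extend the proof to other samplers.

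\end{document}
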